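\documentclass[10pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumerate,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cX}{\mathcal X}
\newcommand{\cN}{\mathcal N}
\newcommand{\per}{\mathrm{per}}
\newcommand{\jp}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\|#1\|}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\title[Compressible Navier-Stokes system with one boundary control]{Controllability of the one-dimensional compressible Navier-Stokes system using one boundary control: sharp linear results and a local nonlinear result}
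\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the barotropic and non-barotropic compressible Navier-Stokes equations in $(0,2\pi)$ near a constant state with velocity $\bar u>0$. The boundary conditions are periodic, except that the jump of one unknown between the endpoints is the control. For the linearized systems, with arbitrary positive coefficients and an $L^2$ control in density, velocity or temperature, we determine the square integrable states that can be steered to zero at a time $T>2\pi/\bar u$. Null controllability in the optimal space of mean-zero states holds if and only if $T>2\pi/\bar u$ and no two Fourier modes share an eigenvalue. No Diophantine condition on the diffusion coefficients is needed, and the logarithm of the cost is of order $(T-2\pi/\bar u)^{-1}$ near the critical time. For the nonlinear systems we prove that a control in density steers every small periodic $H^1$ perturbation exactly to some nearby constant state, at any time $T>2\pi/\bar u$. This needs the same spectral condition and, if the two diffusion coefficients are equal, the exclusion of one further value of $\bar u$.
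\end{abstract}

\maketitle
\tableofcontents

\section{Introduction and main results}

\subsection{Compressible Navier-Stokes system in 1d}
The density $\rho$ and the velocity $u$ of a viscous compressible fluid satisfy
\[
\rho_t+(\rho u)_x=0,\qquad \rho(u_t+uu_x)+P_x=\mu u_{xx},
\]
where $\mu>0$ is the total viscosity. In the \emph{barotropic} case the pressure $P=P(\rho)$ is a smooth function with $P'>0$, and we put $d=2$, $U=(\rho,u)$. In the \emph{non-barotropic} case $P=R\rho\theta$, the temperature $\theta$ solves
\[
c_\nu\rho(\theta_t+u\theta_x)+R\rho\theta u_x=\kappa\theta_{xx}+\mu u_x^2
\]
with constants $R,c_\nu,\kappa>0$, and we put $d=3$, $U=(\rho,u,\theta)$. Both systems have the form
\begin{equation}\label{NS}
U_t+\big(u+J(U)\big)U_x-D(U)U_{xx}=u_x^2\,Q(U)\quad\text{in }(0,T)\times(0,2\pi).
\end{equation}
Here, with $(e_j)$ the canonical basis of $\R^d$,
\begin{align*}
d=2:&\quad J=\begin{pmatrix}0&\rho\\ P'(\rho)/\rho&0\end{pmatrix},&& D=\diag\Big(0,\frac\mu\rho\Big),&& Q=0,\\
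d=3:&\quad J=\begin{pmatrix}0&\rho&0\\ R\theta/\rho&0&R\\0&R\theta/c_\nu&0\end{pmatrix},&& D=\diag\Big(0,\frac\mu\rho,\frac{\kappa}{c_\nu\rho}\Big),&& Q=\frac{\mu}{c_\nu\rho}e_3 .
\end{align*}
We fix a constant state $\bar U\in(0,\infty)^d$ and write $\bar J=J(\bar U)$, $\bar D=D(\bar U)$ and
\[
T_*=\frac{2\pi}{\bar u},\qquad \lambda_0=\frac{\mu}{\bar\rho},\qquad \kappa_0=\frac{\kappa}{c_\nu\bar\rho},\qquad
\alpha^2=\begin{cases}P'(\bar\rho),&d=2,\\ R\bar\theta,&d=3,\end{cases}\qquad \beta=R\sqrt{\frac{\bar\theta}{c_\nu}} .
\]
The constants $\kappa_0$ and $\beta$ occur only when $d=3$.

\subsection{The linearized case}
The linearization of \eqref{NS} at $\bar U$ is
\begin{equation}\label{L}
y_t+(\bar u+\bar J)y_x-\bar Dy_{xx}=0\quad\text{in }(0,T)\times(0,2\pi),\qquad y(0)=y^0 .
\end{equation}
We use the boundary conditions of Kumbhakar \cite{K}:
\begin{equation}\label{BC}
y(t,0)=y(t,2\pi)+h(t)e_j,\qquad \bar Dy_x(t,0)=\bar Dy_x(t,2\pi).
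\end{equation}
The scalar control $h$ acts in density if $j=1$, in velocity if $j=2$, and in temperature if $j=d=3$. The corresponding state spaces are
\begin{equation}\label{spaces}
\cX_1=(L^2)^d,\qquad \cX_2=H^1_\per\times(L^2)^{d-1},\qquad
\cX_3=\big\{y\in(L^2)^3:\ \lambda_0\partial_xy_1+\bar\rho y_2\in H^1_\per\big\},
\end{equation}
with their natural norms. The derivative in $\cX_3$ is that of periodic distributions. A dot, as in $\dot\cX_j$, indicates the subspace of functions with mean zero.

When $h=0$, the $n$-th Fourier coefficient of $y$ evolves by the matrix
\[
M_n=-in(\bar u+\bar J)-n^2\bar D,\qquad n\in\Z .
\]

\begin{definition}
A state $y^0$ \emph{can be steered to zero at time $T$} if the solution of \eqref{L}--\eqref{BC} satisfies $y(T)=0$ for some $h\in L^2(0,T)$. The system is \emph{null controllable at time $T$} in a space if this is true of all its elements. The state $\bar U$ is \emph{resonant} if $M_n$ and $M_m$ have a common eigenvalue for some integers $n\ne m$.
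\end{definition}

Our first result holds for all values of the coefficients.

\begin{theorem}[Linearized systems]\label{thmL}
Let $d\in\{2,3\}$ and $1\le j\le d$. The system \eqref{L}--\eqref{BC} is null controllable at time $T$ in $\dot\cX_j$ if and only if $T>T_*$ and $\bar U$ is not resonant. More precisely:
\begin{enumerate}[\rm(i)]
\item There is a closed subspace $\cN_j$ of finite codimension in $\cX_j$, given by \eqref{Nj}, with the following property. For every $T>T_*$, a state $y^0\in(L^2)^d$ can be steered to zero at time $T$ if and only if $y^0\in\cN_j$. The control can be chosen so that
\[
\norm{h}_{L^2(0,T)}\le Ce^{C/(T-T_*)}\norm{y^0}_{\cX_j},
\]
where $C$ does not depend on $T$ or $y^0$.
\item If $\bar U$ is not resonant, then $\cN_j=\{y\in\cX_j:\int_0^{2\pi}y\,dx\in\C(\bar u+\bar J)e_j\}$. If $\bar U$ is resonant, some trigonometric polynomial with mean zero lies outside $\cN_j$.
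\item Let $y^0\ne0$ be a trigonometric polynomial. It cannot be steered to zero at any time $T\le T_*$. There is $c>0$, depending on $y^0$, such that every control steering it to zero at a time $T\in(T_*,T_*+1]$ satisfies $\norm h_{L^2(0,T)}\ge ce^{c/(T-T_*)}$.
\end{enumerate}
\end{theorem}

Resonance is rare, and in the barotropic case it can be described explicitly.

\begin{proposition}\label{propR}
\leavevmode
\begin{enumerate}[\rm(i)]
\item Fix all parameters except $\bar u$. If $d=2$, or if $d=3$ and $\lambda_0\ne\kappa_0$, only finitely many values $\bar u>0$ are resonant. If $d=3$ and $\lambda_0=\kappa_0$, the resonant values form a countable set whose only possible accumulation point is $\beta$.
\item If $d=2$, then $\bar U$ is resonant if and only if one of the following holds:
\begin{enumerate}[\rm(a)]
\item $4(\alpha^2-\bar u^2)=\lambda_0^2n^2$ for an integer $n\ge1$;
\item there are integers $n,m$ with $1\le n<|m|$ such that
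\[
4\alpha^2m^2=\lambda_0^2n^2(2m^2-n^2),\qquad 4\bar u^2m^2(m-n)=\lambda_0^2n^4(m+n).
\]
\end{enumerate}
\end{enumerate}
\end{proposition}

\begin{remark}[Comparison with \cite{K}]
The non-barotropic result \cite[Theorem 1.7]{K} assumes non-resonance, and also that $\sqrt{\lambda_0/\kappa_0}$ is irrational and satisfies a Diophantine inequality. Theorem \ref{thmL} removes both assumptions on this ratio. It also settles the cases left open in \cite[Remarks 1.4 and 1.9]{K}: $T=T_*$ for every control, and $T<T_*$ for the controls in velocity and temperature.

Two statements of \cite{K} have to be corrected.
\begin{enumerate}[(1)]
\item For the control in temperature, \cite[Theorem 1.7(ii)]{K} asserts null controllability in $\dot H^1_\per\times(\dot L^2)^2$. By Theorem \ref{thmL}, a state $(0,u^0,0)$ with $u^0\notin H^1_\per$ can never be steered to zero. The temperature component of the hyperbolic eigenvector has size $n^{-2}$, see \eqref{ellh}, whereas $|n|^{-1}$ is used in \cite{K}.
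\item The barotropic results \cite[Theorems 1.2(i) and 1.3(i)]{K} exclude only case (a), but case (b) must be excluded too. For $\lambda_0=2$, $\alpha^2=7/4$ and $\bar u^2=1/12$, condition (a) fails, while $-1+i/\sqrt3$ is an eigenvalue of both $M_1$ and $M_{-2}$.
\end{enumerate}
\end{remark}

\subsection{The nonlinear case}
We now return to \eqref{NS}, with a control $p$ in density:
\begin{equation}\label{NBC}
U(t,0)=U(t,2\pi)+p(t)e_1,\qquad \partial_xU_k(t,0)=\partial_xU_k(t,2\pi)\quad(2\le k\le d),\qquad U(0)=U^0 .
\end{equation}
For a bounded time interval $I$, let $E(I)$ be the space of $y\in L^\infty(I;(H^1)^d)\cap H^1(I;(L^2)^d)$ such that $y_k\in L^2(I;H^2_\per)$ for $k\ge2$. Its norm is
\[
\norm y_{E(I)}=\norm y_{L^\infty(I;H^1)}+\norm{y_t}_{L^2(I;L^2)}+\sum_{k\ge2}\norm{y_k}_{L^2(I;H^2)} .
\]
We call $\bar U$ \emph{exceptional} if $d=3$, $\lambda_0=\kappa_0$ and $\bar u=\beta$.

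\begin{theorem}[Nonlinear systems, control in density]\label{thmN}
Let $d\in\{2,3\}$ and $T>T_*$, and let $\bar U$ be neither resonant nor exceptional. There are $\varepsilon_0,C>0$ with the following property. For every real $U^0\in(H^1_\per)^d$ with $\norm{U^0-\bar U}_{H^1}\le\varepsilon_0$, there exist a control $p\in H^1_0(0,T)$, a solution $U\in E(0,T)$ of \eqref{NS}, \eqref{NBC} and a constant state $V$ such that
\[
U(T,x)=V\qquad\text{for all }x\in[0,2\pi],
\]
and
\begin{equation}\label{Nest}
|V-\bar U|+\norm{U-\bar U}_{E(0,T)}+\norm p_{H^1(0,T)}\le C\norm{U^0-\bar U}_{H^1}.
\end{equation}
\end{theorem}

Controllability of the nonlinear systems by one boundary control is posed as an open problem in \cite{K}. Theorem \ref{thmN} gives a local answer for the control in density. The constant $V$ depends on $U^0$, which reflects the constraint on the mean in Theorem \ref{thmL}(ii). The statement, with the bound \eqref{Nest}, becomes false if one requires $V=\bar U$ or allows $T\le T_*$; see Section \ref{comments}.

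\subsection{A moment problem}
The positive parts of both theorems come from the next proposition. Put
\[
b_n=\frac1{2\pi}(\bar u+\bar J-in\bar D)e_j,\qquad \hat y(n)=\frac1{2\pi}\int_0^{2\pi}y(x)e^{-inx}\,dx .
\]

\begin{proposition}\label{propM}
There are $C>0$ and $\delta_0\in(0,1]$ with the following property. For all $y\in\cN_j$ and $0<\delta\le\delta_0$, there is $h\in L^2(\R)$, supported in $[-T_*,\delta]$, such that
\begin{equation}\label{mom}
\int_\R h(t)e^{-tM_n}b_n\,dt=-\hat y(n)\quad\text{for all }n\in\Z
\end{equation}
and $\norm h_{L^2}\le Ce^{C/\delta}\norm y_{\cX_j}$. If $j=1$ and $y\in(H^1_\per)^d$, then also $\norm h_{H^1(\R)}\le Ce^{C/\delta}\norm y_{H^1}$.

If $\bar U$ is neither resonant nor exceptional, the same is true of all states in a neighbourhood of $\bar U$, and one pair $C,\delta_0$ serves for all of them.
\end{proposition}

Thus a disturbance that appears at time $0$ can be removed by time $\delta$, provided the control starts at time $-T_*$.

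\subsection*{Notations}
Function spaces without a specified domain are taken over $(0,2\pi)$. Functions are complex valued in the linear theory; for real data one takes real parts. The constants $c,C>0$ may change from line to line, and $a\asymp b$ means $ca\le b\le Ca$. We write $\jp z=1+|z|$ and $r_\pm=\max(\pm r,0)$, and $\sigma(M)$ is the spectrum of a matrix $M$. The Laplace transform of a compactly supported control $h$ is denoted by $H(z)=\int h(t)e^{-tz}\,dt$.

\medskip

We solve \eqref{mom} with entire functions of the form $\prod_l\sin\pi\xi_l(z)$, where $\xi_l(z)$ are the complex wave numbers belonging to the time frequency $z$. The reason why no arithmetic condition appears is simple. If $\lambda_0\ne\kappa_0$ and $|n|$ is large, all eigenvalues of $M_n$ have imaginary part exactly $-\bar un$, so the drift keeps the two parabolic branches apart. For the nonlinear problem we change the space and time variables together, so that the transport speed becomes constant while the boundary stays fixed. The quadratic terms are then cancelled on a sequence of shrinking time intervals, by controls that start a time $T_*$ in advance.

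\medskip

Let us describe the earlier work. Martin, Rosier and Rouchon \cite{MRR} applied the moment method of Fattorini and Russell \cite{FR} to the structurally damped wave equation with a moving control, which is closely related to the barotropic system \eqref{L}. Chowdhury and Mitra \cite{CM} treated \eqref{L}--\eqref{BC} for $d=j=2$ and sufficiently smooth data. The spaces $\dot\cX_1$ and $\dot\cX_2$ were reached in \cite{K} through the Ingham-type inequality of Bhandari, Chowdhury, Dutta and Kumbhakar \cite{BCDK}. To our knowledge, \cite{K} contains the best previous results for \eqref{L}--\eqref{BC}. Interior controls are studied in \cite{CMRR} and, for general parabolic-transport systems, in \cite{BKL,KL}. Negative results for non-barotropic fluids are due to Maity \cite{Ma}. The combination that defines $\cX_3$ is a multiple of the linearized effective velocity, familiar from \cite{BD}.

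Two recent papers contain statements of the same type as Theorem \ref{thmL}. For a wave-heat system, Han, Yu and Zuazua \cite{HYZ} characterize the null controllable data, exclude nonzero finite sums of modes at the critical time, and show that the cost diverges there. Olive \cite{O} describes the null controllable states of abstract systems that are null controllable up to finite dimensional spaces. We do not use these results.

For the nonlinear barotropic system, local exact controllability was proved by Ervedoza, Glass, Guerrero and Puel \cite{EGGP} and by Ervedoza and Savel \cite{ES}, with boundary controls on both density and velocity. See \cite{EGG} for higher dimensions and \cite{Mo} for heat-conducting fluids, again with several controls. We borrow from \cite{EGG} the idea of straightening the flow, and add a change of time to it. Our treatment of the quadratic terms adapts the source term method of Liu, Takahashi and Tucsnak \cite{LTT}. In its usual form that method needs null controllability in arbitrarily short times, which fails here. Proposition \ref{propM} takes its place.

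\medskip

The paper has the following plan.
\begin{itemize}
\item[--] Section \ref{secL} contains the proofs of Proposition \ref{propM} and Theorem \ref{thmL}.
\item[--] Section \ref{secN} contains the proof of Theorem \ref{thmN}.
\item[--] Section \ref{comments} discusses sharpness and some open questions.
\item[--] Appendix \ref{appA} proves a well-posedness lemma. Appendix \ref{appB} proves the eigenvalue estimates and Proposition \ref{propR}.
\end{itemize}

\section{Controllability of the linearized compressible Navier-Stokes system}\label{secL}

\subsection{Functional setting}
Multiplying \eqref{L} by $e^{-inx}$ and integrating by parts with \eqref{BC} gives
\begin{equation}\label{ode}
\frac{d}{dt}\hat y(t,n)=M_n\hat y(t,n)+b_nh(t),\qquad \hat y(0,n)=\hat y^0(n).
\end{equation}
There is a positive diagonal matrix $\Sigma$ such that $\Sigma\bar J\Sigma^{-1}$ is symmetric. Hence $\norm{e^{tM_n}}\le C$ for all $t\ge0$ and $n\in\Z$. For $y^0\in(L^2)^d$ and $h\in L^2(0,T)$, the equations \eqref{ode} therefore define an element of $C([0,T];(H^{-2}_\per)^d)$, which we call the solution. It agrees with the solution by transposition used in \cite{K}, as one sees by testing with one Fourier mode at a time. By Duhamel's formula,
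\begin{equation}\label{null}
y(T)=0\quad\Longleftrightarrow\quad H(M_n)b_n=-\hat y^0(n)\ \text{ for all }n\in\Z .
\end{equation}

\subsection{Spectral analysis}
Define $M_\xi$ for $\xi\in\C$ by the same formula as $M_n$. Its characteristic polynomial is $\chi(z,\xi)=\det(z-M_\xi)=\Delta(z+i\bar u\xi,\xi)$, where
\begin{equation}\label{Delta}
\Delta(w,\xi)=\begin{cases}
w(w+\lambda_0\xi^2)+\alpha^2\xi^2,&d=2,\\[2pt]
w\big[(w+\lambda_0\xi^2)(w+\kappa_0\xi^2)+\beta^2\xi^2\big]+\alpha^2\xi^2(w+\kappa_0\xi^2),&d=3.
\end{cases}
\end{equation}
Let $n\ne0$ and let $\ell\neq0$ be a row vector with $\ell M_n=\nu\ell$. With $w=\nu+i\bar un$, this means
\begin{equation}\label{ev}
w\ell_1+\frac{in\alpha^2}{\bar\rho}\ell_2=0,\qquad
in\bar\rho\,\ell_1+(w+\lambda_0n^2)\ell_2+\frac{in\beta^2}{R}\ell_3=0,\qquad
inR\,\ell_2+(w+\kappa_0n^2)\ell_3=0 .
\end{equation}
For $d=2$ the last equation and the term in $\ell_3$ are omitted. Since $b_n=\frac{i}{2\pi n}M_ne_j$, we have
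\begin{equation}\label{lb}
\ell b_n=\frac{i\nu}{2\pi n}\,\ell_j .
\end{equation}

\begin{lemma}\label{lemone}
Let $n\ne0$. All eigenvalues of $M_n$ have negative real part, and $\ell b_n\ne0$ for every left eigenvector $\ell$. The vectors $M_n^kb_n$, $k\ge0$, span $\C^d$.
\end{lemma}

\begin{proof}
By \eqref{ev}, either of $\ell_1=0$ and $\ell_d=0$ forces $\ell=0$. If $d=3$ and $\ell_2=0$, the first and last equations then give $w=0=w+\kappa_0n^2$, which is impossible. So no component of $\ell$ vanishes. With $\tilde\ell=\ell\Sigma^{-1}$ we get $|\tilde\ell|^2\Re\nu=-n^2\tilde\ell\bar D\tilde\ell^*<0$, and \eqref{lb} gives $\ell b_n\ne0$. The last assertion follows from the Hautus test for matrices.
\end{proof}

The next lemma is proved in Appendix \ref{appB}.

\begin{lemma}\label{lemspec}
Let $\omega=\alpha^2/\lambda_0$. There is an integer $N$ such that the following hold for $|n|>N$.
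\begin{enumerate}[\rm(i)]
\item The eigenvalues $\nu_{n,0},\dots,\nu_{n,d-1}$ of $M_n$ are at mutual distance at least $1$. The hyperbolic eigenvalue is $\nu_{n,0}=-i\bar un-\omega_n$, with $\omega_n>0$ and $\omega_n=\omega+O(n^{-2})$. The parabolic eigenvalues satisfy $\Re\nu_{n,k}\le-cn^2$ and $|\nu_{n,k}|\le Cn^2$ for $k\ge1$.
\item $\dist(\sigma(M_n),\sigma(M_m))\ge c|n|^{-3}$ for every integer $m\ne n$.
\end{enumerate}
If $\bar U$ is not exceptional, $N$ and the constants can be chosen uniformly in a neighbourhood of $\bar U$.
\end{lemma}

We shall enlarge $N$ finitely many times. In Lemmas \ref{lemobs}--\ref{lemG}, the constants and thresholds depend only on those of Lemma \ref{lemspec}, on upper and lower bounds for the coefficients, and on the ratio $\lambda_0/\kappa_0=\mu c_\nu/\kappa$. This ratio does not depend on $\bar U$. So they too are uniform near a state that is not exceptional.

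\subsection{Observation estimates}
For $|n|>N$, let $\ell^{n,k}$ be the left eigenvector for $\nu_{n,k}$ with first component $1$, and put
\[
a_{n,k}(y)=\frac{\ell^{n,k}\hat y(n)}{\ell^{n,k}b_n}.
\]
These eigenvectors form a basis, so
\begin{equation}\label{scalar}
H(M_n)b_n=-\hat y(n)\quad\Longleftrightarrow\quad H(\nu_{n,k})=-a_{n,k}(y)\ \text{ for }0\le k<d .
\end{equation}

\begin{lemma}\label{lemobs}
Let $y\in(L^2)^d$. Then $|a_{n,k}(y)|\le C|n||\hat y(n)|$ for $k\ge1$. Moreover, $y\in\cX_j$ if and only if $(a_{n,0}(y))_{|n|>N}$ is square summable, and
\[
\norm y_{\cX_j}^2\asymp\norm y_{L^2}^2+\sum_{|n|>N}|a_{n,0}(y)|^2 .
\]
\end{lemma}

\begin{proof}
Write $\ell=\ell^{n,k}$. The first and last equations of \eqref{ev} give
\[
\ell_2=\frac{i\bar\rho w}{\alpha^2n},\qquad \ell_3=\frac{R\bar\rho\,w}{\alpha^2(w+\kappa_0n^2)} .
\]
If $k\ge1$, then $|w|\asymp n^2$, so $|\ell_2|\asymp|n|$ and $|\ell_3|\ge c$. The second equation of \eqref{ev} gives $|\ell_3|\le Cn^2$. Thus $|\ell|\le Cn^2$, and $|\ell b_n|\ge c|n|$ by \eqref{lb}. This proves the first claim.

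If $k=0$, then $w=-\omega+O(n^{-2})$, and
\begin{equation}\label{ellh}
\ell_2=\frac{\bar\rho}{i\lambda_0n}+O(|n|^{-3}),\qquad |\ell_3|\asymp n^{-2}.
\end{equation}
Hence $|\ell b_n|\asymp|n|^{1-j}$, and
\begin{equation}\label{a0}
|a_{n,0}(y)|\asymp|n|^{j-1}\left|\frac{i\lambda_0n\,\hat y_1(n)+\bar\rho\,\hat y_2(n)}{i\lambda_0n}+O\big(n^{-2}|\hat y(n)|\big)\right| .
\end{equation}
Comparing with \eqref{spaces} for $j=1,2,3$ gives the second claim.
\end{proof}

\subsection{Solution of the moment problem}
As a polynomial in $\xi$, $\chi(z,\xi)$ has degree $2d-1$. Its leading coefficient $c_*$ is $i\bar u\lambda_0$ or $i\bar u\lambda_0\kappa_0$, and does not depend on $z$. We write
\begin{equation}\label{factor}
\chi(z,\xi)=c_*\prod_{l=0}^{2d-2}(\xi-\xi_l(z)).
\end{equation}

\begin{lemma}\label{lemxi}
For every $z\in\C$, the roots $\xi_0(z),\dots,\xi_{2d-2}(z)$ can be ordered so that each lies within a fixed distance $C$ of the corresponding entry of the list
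\[
iz/\bar u,\qquad \pm\sqrt{-z/\lambda_0},\qquad \pm\sqrt{-z/\kappa_0}.
\]
The last pair is omitted if $d=2$.
\end{lemma}

\begin{proof}
The roots are bounded when $z$ is bounded, so we take $|z|$ large. Put $w=z+i\bar u\xi$, $q_1=z+\lambda_0\xi^2$ and $q_2=z+\kappa_0\xi^2$. For $d=3$, the list consists of the zeros in $\xi$ of $wq_1q_2$, and
\[
\frac{\chi}{wq_1q_2}=\Big(1+\frac{i\bar u\xi}{q_1}+\frac{\alpha^2\xi^2}{wq_1}\Big)\Big(1+\frac{i\bar u\xi}{q_2}\Big)+\frac{\beta^2\xi^2}{q_1q_2}.
\]
For $d=2$, the list consists of the zeros of $wq_1$, and $\chi/(wq_1)$ equals the first bracket.

Draw discs of radius $r\ge1$ about the distinct entries of the list. They are disjoint when $|z|$ is large in terms of $r$. On the boundary of the first disc, $|w|=\bar ur$, $|\xi|\asymp|z|$ and $|q_i|\asymp|z|^2$. On the other boundaries, $|w|\asymp|z|$, $|\xi|\asymp|z|^{1/2}$ and $|q_i|\ge cr|z|^{1/2}$. In all cases $|\xi/q_i|$ and $|\xi^2/(wq_1)|$ are at most $C/r$ for large $|z|$, with $C$ independent of $r$. For a large fixed $r$, the quotient thus differs from $1$ by less than $1$, and Rouch\'e's theorem applies.
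\end{proof}

For a finite set $I\subset\Z$, define
\[
s_I(\xi)=\frac{\sin\pi\xi}{\prod_{n\in I}(\xi-n)},\qquad G_I(z)=e^{T_*z/2}\prod_{l=0}^{2d-2}s_I(\xi_l(z)),\qquad G_n=G_{\{n\}} .
\]
The function $s_I$ is entire. The product over $l$ equals $\det s_I(\mathcal C(z))$, where $\mathcal C(z)$ is the companion matrix of $\chi(z,\cdot)/c_*$, whose entries are polynomials in $z$. Hence $G_I$ is entire, and it is jointly continuous in $(z,\bar U)$. Its zero set is $\bigcup_{m\notin I}\sigma(M_m)$. By \eqref{factor} and the Cayley--Hamilton theorem,
\begin{equation}\label{CH}
G_I=-c_*^{-1}\chi(\cdot,m)\,G_{I\cup\{m\}}\quad\text{and}\quad G_I(M_m)=0\qquad\text{for }m\notin I .
\end{equation}

To estimate $G_I$, put
\[
L=2\pi\sum_{k=2}^d\bar D_{kk}^{-1/2},\qquad W(z)=\exp\big(T_*(\Re z)_++L\Re\sqrt z\,\big)\ge1,
\]
where $\Re\sqrt z=|\Im\sqrt{-z}|=\sqrt{(|z|+\Re z)/2}$. We have $|\sin\pi\xi|\asymp\min\{1,\dist(\xi,\Z)\}e^{\pi|\Im\xi|}$ and $\pi/\bar u=T_*/2$. Lemma \ref{lemxi} therefore gives
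\begin{equation}\label{G}
|G_I(z)|\asymp W(z)\prod_{l=0}^{2d-2}\frac{\min\{1,\dist(\xi_l(z),\Z\setminus I)\}}{\prod_{n\in I}\jp{\xi_l(z)-n}},
\end{equation}
with constants that depend on $I$ only through its cardinality. In particular, $|G_I|\le CW$.

\begin{lemma}\label{lemG}
There is $K>0$ such that, for $|n|>N$, $\tau\in\R$ and $k\ge1$,
\[
\left|\frac{G_n(i\tau)}{G_n(\nu_{n,0})}\right|\le Ce^{2L|\tau+\bar un|^{1/2}},\qquad |G_n(\nu_{n,k})|\ge c|n|^{-K}.
\]
\end{lemma}

\begin{proof}
At $z=\nu_{n,0}$, the roots $\xi_l$ with $l\ge1$ have modulus $O(|n|^{1/2})$, and $|\Im\xi_l|\ge1$ if $N$ is large. Since $n$ is a root, $\xi_0=n$. By \eqref{G},
\[
|G_n(\nu_{n,0})|\ge cW(\nu_{n,0})|n|^{2-2d}.
\]
At $z=i\tau$ and for $l\ge1$, we have $|\xi_l|\le C\jp\tau^{1/2}\le C|n|^{1/2}+C\jp{\tau+\bar un}$. Together with $|n|\le|\xi_l-n|+|\xi_l|$, this gives $|n|\le C\jp{\xi_l-n}\jp{\tau+\bar un}$. Hence
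\[
|G_n(i\tau)|\le CW(i\tau)|n|^{2-2d}\jp{\tau+\bar un}^{2d-2}.
\]
Since $|\Re\sqrt z-\Re\sqrt{z'}|\le|z-z'|^{1/2}$, we also have $W(i\tau)\le CW(\nu_{n,0})e^{L|\tau+\bar un|^{1/2}}$. The first estimate follows.

At $z=\nu_{n,k}$, all roots are $O(n^2)$. Suppose that $|\xi_l-m|\le1$ for an integer $m\ne n$. By \eqref{factor} and Lemma \ref{lemspec}(ii),
\[
c|n|^{-3d}\le|\chi(\nu_{n,k},m)|\le C|n|^{4d-4}|\xi_l-m| .
\]
Thus $\dist(\xi_l,\Z\setminus\{n\})\ge c|n|^{-17}$ for every $l$. The second estimate follows from \eqref{G} and $W\ge1$.
\end{proof}

We also need a multiplier. It comes from the classical infinite convolution construction; compare \cite[Theorem 1.3.5]{H}.

\begin{lemma}\label{lemPhi}
For $0<\delta\le1$ there is a probability measure on $[\delta/2,\delta]$ whose Laplace transform $\Phi$ satisfies $|\Phi(i\tau)|\le e^{C/\delta}e^{-3L|\tau|^{1/2}}$ for $\tau\in\R$. Moreover, $|\Phi(z)|\le e^{\delta(\Re z)_-}$ for $z\in\C$, and $\Phi(-r)\ge e^{\delta r/2}$ for $r\ge0$.
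\end{lemma}

\begin{proof}
Let $A=18eL^2$, $k_0=\lceil4A/\delta\rceil$ and $\epsilon_k=A/\max(k,k_0)^2$ for $k\ge1$. Then $\sum\epsilon_k\le2A/k_0\le\delta/2$. Convolve the uniform probability measures on the intervals $[0,\epsilon_k]$ and translate by $\delta/2$. This gives
\[
|\Phi(i\tau)|\le\prod_{k\ge1}\min\Big\{1,\frac2{\epsilon_k|\tau|}\Big\}.
\]
Put $r=3L|\tau|^{1/2}$. If $r\ge k_0$, every factor with $k\le r$ is at most $1/e$. So $|\Phi(i\tau)|\le e^{k_0-r}$ in all cases. The other two bounds follow from the location of the support.
\end{proof}

We now fix $N$ and collect the low modes in one block:
\[
\mathbf M=\bigoplus_{|n|\le N}M_n,\qquad \mathbf b=(b_n)_{|n|\le N},\qquad \mathcal K=\operatorname{span}\{\mathbf M^k\mathbf b:k\ge0\}.
\]
The space in Theorem \ref{thmL} is
\begin{equation}\label{Nj}
\cN_j=\big\{y\in\cX_j:\ (\hat y(n))_{|n|\le N}\in\mathcal K\big\}.
\end{equation}
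It is closed and has finite codimension in $\cX_j$. If $\bar U$ is not resonant, the characteristic polynomials of the $M_n$ are pairwise coprime. The Chinese remainder theorem, Lemma \ref{lemone} and $M_0=0$ then give
\begin{equation}\label{Kal}
\mathcal K=\C b_0\oplus\bigoplus_{0<|n|\le N}\C^d .
\end{equation}

\begin{proof}[Proof of Proposition \ref{propM}]
\emph{Step 1: high modes.} For $|n|>N$ and $0\le k<d$, put
\[
\Psi_{n,k}(z)=\frac{G_n(z)}{G_n(\nu_{n,k})}\;\frac{\Phi(z-i\Im\nu_{n,k})}{\Phi(\Re\nu_{n,k})}\;\prod_{k'\ne k}\frac{z-\nu_{n,k'}}{\nu_{n,k}-\nu_{n,k'}} .
\]
This function equals $1$ at $\nu_{n,k}$ and vanishes at the other eigenvalues of $M_n$. By \eqref{CH}, $\Psi_{n,k}(M_m)=0$ for all $m\ne n$.

The last product is at most $\jp{z-\nu_{n,k}}^{d-1}$ in modulus. Lemmas \ref{lemG} and \ref{lemPhi} therefore give
\begin{equation}\label{Psih}
|\Psi_{n,0}(i\tau)|\le Ce^{C/\delta}\jp{\tau+\bar un}^{-3}.
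\end{equation}
For $k\ge1$ we use in addition $|G_n(i\tau)|\le Ce^{L|\tau|^{1/2}}$, $|\tau-\Im\nu_{n,k}|^{1/2}\ge|\tau|^{1/2}-C|n|$ and $\Phi(\Re\nu_{n,k})\ge e^{c\delta n^2}$. We obtain
\begin{equation}\label{Psip}
|\Psi_{n,k}(i\tau)|\le Ce^{C/\delta+C|n|-c\delta n^2}\jp\tau^{-3}\le C'e^{C'/\delta}e^{-|n|}\jp\tau^{-3}.
\end{equation}

\emph{Step 2: low modes.} Let $G=G_{\{-N,\dots,N\}}$. By Lemma \ref{lemspec}(ii), $G$ has no zero on $\sigma(\mathbf M)$, so $G(\mathbf M)$ is invertible. Choose $\delta_0\le1$ with $e^{\delta_0\norm{\mathbf M}}\le3/2$. Then $\norm{\Phi(\mathbf M)-\mathrm{Id}}\le1/2$. Thus $(G\Phi)(\mathbf M)$ maps $\mathcal K$ onto itself, and its inverse is bounded independently of $\delta$. The vectors $\mathbf M^k\mathbf b$, $0\le k<\dim\mathcal K$, form a basis of $\mathcal K$. So there is a polynomial $q$ of degree less than $\dim\mathcal K$, with coefficients bounded by $C\norm y_{L^2}$, such that $\Psi=qG\Phi$ satisfies
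\[
\Psi(\mathbf M)\mathbf b=(\hat y(n))_{|n|\le N}.
\]
Also $\Psi(M_m)=0$ for $|m|>N$, and
\begin{equation}\label{Psil}
|\Psi(i\tau)|\le Ce^{C/\delta}\jp\tau^{-3}\norm y_{L^2}.
\end{equation}

\emph{Step 3: summation.} Each of the entire functions $\Psi$, $\Psi_{n,k}$ is square integrable on $i\R$ and is bounded by a constant multiple of
\[
\exp\big(T_*(\Re z)_++\delta(\Re z)_-+C|z|^{1/2}\big).
\]
By the Paley--Wiener theorem, it is the Laplace transform of an $L^2$ function supported in $[-T_*,\delta]$. Set
\begin{equation}\label{Hdef}
H=-\Psi-\sum_{|n|>N}\sum_{k=0}^{d-1}a_{n,k}(y)\Psi_{n,k}.
\end{equation}
Let $s\in\{0,1\}$. We have $\jp\tau\le C|n|\jp{\tau+\bar un}$ and $\sum_n\jp{\tau+\bar un}^{-2}\le C$. So \eqref{Psih} and the Cauchy--Schwarz inequality give
\[
\int_\R\jp\tau^{2s}\Big(\sum_{|n|>N}|a_{n,0}(y)\Psi_{n,0}(i\tau)|\Big)^2d\tau\le Ce^{C/\delta}\sum_{|n|>N}|n|^{2s}|a_{n,0}(y)|^2 .
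\]
For $s=0$ the last sum is at most $C\norm y_{\cX_j}^2$, by Lemma \ref{lemobs}. For $s=j=1$ it is at most $C\norm y_{H^1}^2$, by \eqref{a0}. By \eqref{Psip}, \eqref{Psil} and Lemma \ref{lemobs}, the norms in $L^2(\jp\tau^2d\tau)$ of the remaining terms of \eqref{Hdef} have sum at most $Ce^{C/\delta}\norm y_{L^2}$.

By Plancherel's theorem, the corresponding series of functions of $t$ converges in $L^2(-T_*,\delta)$. Its sum $h$, extended by zero, satisfies the stated bounds. The moments of $h$ may be computed term by term. Hence \eqref{mom} follows from Step 2 for $|n|\le N$, and from \eqref{scalar} for $|n|>N$.

\emph{Step 4: uniformity.} Let $\bar U$ be neither resonant nor exceptional. Near $\bar U$, the integer $N$ and the estimates of Step 1 are uniform. A resonance can then only involve $|n|,|m|\le N$, and it is excluded near $\bar U$ by continuity of the eigenvalues. So $\mathcal K$ has constant dimension, by \eqref{Kal}. Its basis $(\mathbf M^k\mathbf b)$ and the invertible matrix $G(\mathbf M)$ depend continuously on the state. The constants of Step 2, and hence those of Step 3, are therefore locally uniform.
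\end{proof}

\subsection{Null controllable states at large time}

\begin{proof}[Proof of Theorem \ref{thmL}, parts (i) and (ii)]
Let $T>T_*$ and $y^0\in\cN_j$. Define $y$ by $\hat y(n)=e^{T_*M_n}\hat y^0(n)$. We have $|a_{n,0}(y)|\le|a_{n,0}(y^0)|$, and $\mathcal K$ is invariant under $\mathbf M$. So $y\in\cN_j$ and $\norm y_{\cX_j}\le C\norm{y^0}_{\cX_j}$. Apply Proposition \ref{propM} to $y$ with $\delta=\min(\delta_0,T-T_*)$. The function $h(\cdot-T_*)$ is supported in $[0,T]$, satisfies \eqref{null}, and has the required bound.

Conversely, let $h\in L^2(0,T)$ steer $y^0\in(L^2)^d$ to zero. Then $(\hat y^0(n))_{|n|\le N}=-H(\mathbf M)\mathbf b\in\mathcal K$. For $|n|>N$, \eqref{scalar} gives
\[
-a_{n,0}(y^0)=H(\nu_{n,0})=\int_0^Th(t)e^{\omega t}e^{i\bar unt}\,dt+O(n^{-2}).
\]
This sequence is square summable, by Bessel's inequality on finitely many intervals of length $T_*$. By Lemma \ref{lemobs}, $y^0\in\cN_j$. This proves (i).

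The first assertion of (ii) follows from \eqref{Kal}. Suppose now that $\nu\in\sigma(M_n)\cap\sigma(M_m)$ with $n\ne m$. By Lemma \ref{lemone}, both $n$ and $m$ are nonzero. If $y^0=b_ne^{inx}$ could be steered to zero, we would have $H(M_n)b_n=-b_n$ and $H(M_m)b_m=0$. Multiplying by left eigenvectors for $\nu$ and using Lemma \ref{lemone}, we would get both $H(\nu)=-1$ and $H(\nu)=0$. Hence $y^0\notin\cN_j$.
\end{proof}

\subsection{Lack of controllability at small and critical time}
We use two classical facts; see \cite{Le}. An entire quotient of two entire functions of exponential type has exponential type (Lindel\"of). A function of exponential type that is bounded on the sides of a sector of opening less than $\pi$ is bounded in the sector (Phragm\'en--Lindel\"of).

\begin{proof}[Proof of Theorem \ref{thmL}, part (iii)]
Choose $N'\ge N$ with $\hat y^0(n)=0$ for $|n|>N'$, and let $G=G_{\{-N',\dots,N'\}}$. Let $h$ steer $y^0$ to zero at time $T_*+\delta$, where $0<\delta\le1$. The constants below do not depend on $h$ or $\delta$.

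The zeros of $G$ are the numbers $\nu_{n,k}$ with $|n|>N'$. They are simple, by \eqref{CH} and Lemma \ref{lemspec}, and $H$ vanishes at them, by \eqref{scalar}. Thus
\[
\Gamma(z)=e^{T_*z}H(z)/G(z)
\]
is entire and of exponential type.

Fix a large $\sigma_0>0$. Let $\Omega$ be the union of the half-plane $\Re z\ge\sigma_0$ and a sufficiently distant part of the ray $\sigma_0+e^{3\pi i/4}\R_+$. On $\Omega$ we have $\Re\sqrt z\ge c|z|^{1/2}$ and, by Lemma \ref{lemxi}, $|\Im\xi_l(z)|\ge1$ for all $l$. So \eqref{G} gives $|G(z)|\ge c\jp z^{-K'}W(z)$ on $\Omega$, for some $K'$. Since $|e^{T_*z}H(z)|\le C\norm h_{L^2}e^{T_*(\Re z)_++\delta(\Re z)_-}$, we obtain
\begin{equation}\label{Gamma}
|\Gamma(z)|\le C\norm h_{L^2}\,e^{\delta(\Re z)_--c|z|^{1/2}},\qquad z\in\Omega .
\end{equation}
The ray divides the half-plane $\Re z\le\sigma_0$ into two sectors of opening less than $\pi$. The function $e^{\delta z}\Gamma(z)$ is bounded on their sides, hence in this half-plane. As $\Gamma$ is bounded in the other half-plane, $e^{\delta z/2}\Gamma(z)$ has exponential type at most $\delta/2$. By the Paley--Wiener theorem, $\Gamma$ is the Laplace transform of the function
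\[
\gamma(t)=\frac1{2\pi}\int_\R\Gamma(\sigma_0+i\tau)e^{(\sigma_0+i\tau)t}\,d\tau,
\]
and $\gamma$ is supported in $[0,\delta]$.

By \eqref{Gamma}, $\gamma$ is smooth on $\R$ and $|\gamma^{(k)}|\le C^{k+1}(k!)^2\norm h_{L^2}$ for all $k\ge0$. Taylor's formula at $t=0$ gives $|\gamma|\le C(Ck\delta)^k\norm h_{L^2}$. Taking $k=\lfloor1/(eC\delta)\rfloor$, we find $|\gamma|\le C'e^{-c/\delta}\norm h_{L^2}$. Since $H=e^{-T_*z}G\,\Gamma$, it follows from \eqref{null} that
\[
|\hat y^0(n)|=|H(M_n)b_n|\le Ce^{-c/\delta}\norm h_{L^2},\qquad|n|\le N' .
\]
As $y^0\ne0$, this is the claimed lower bound.

A null control for a time $T\le T_*$, extended by zero, would be a null control for every time $T_*+\delta$. Letting $\delta\to0$ gives a contradiction. This proves (iii). The equivalence at the beginning of the theorem follows from (i)--(iii).
\end{proof}

\section{Controllability of the nonlinear compressible Navier-Stokes system}\label{secN}

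In this section $j=1$, functions are real valued, and $\bar U$, $T$ are as in Theorem \ref{thmN}.

\subsection{Functional setting and well-posedness}
We denote the velocity of a constant state $V$ by $u_V$. Fix $S\in(T_*,T)$. Choose a closed ball $\mathcal V\subset(0,\infty)^d$ about $\bar U$ on which Proposition \ref{propM} holds uniformly, and $\delta_1\in(0,\delta_0]$, such that
\begin{equation}\label{room}
2\pi/u_V\le S-\delta_1\qquad\text{for all }V\in\mathcal V .
\end{equation}
We work in variables $(s,\eta)\in(0,S)\times(0,2\pi)$, with the linear problem
\begin{equation}\label{LS}
\mathcal L_Vy:=y_s+(u_V+J(V))y_\eta-D(V)y_{\eta\eta}=f,\qquad y_1(s,0)=y_1(s,2\pi)+h(s).
\end{equation}
The other boundary conditions are part of the definition of $E(0,S)$. The source terms belong to
\[
F(I)=L^2\big(I;H^1\times(L^2)^{d-1}\big).
\]
Their first component need not be periodic. The following lemma is proved in Appendix \ref{appA}.

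\begin{lemma}\label{lemWP}
For $V\in\mathcal V$, $y^0\in(H^1_\per)^d$, $f\in F(0,S)$ and $h\in H^1_0(0,S)$, problem \eqref{LS} has a unique solution $y\in E(0,S)$ with $y(0)=y^0$. It is continuous with values in $(H^1)^d$, and
\[
\norm y_{E(0,S)}\le C\big(\norm{y^0}_{H^1}+\norm f_{F(0,S)}+\norm h_{H^1(0,S)}\big),
\]
with $C$ independent of $V$.
\end{lemma}

\subsection{Controllability with source terms}
Put $S_0=0$ and $S_k=S-\delta_1/k$ for $k\ge1$. Define the weighted norms
\[
\norm y_{E_*}=\sup_{k\ge0}e^{k^3}\norm y_{E(S_k,S)},\qquad \norm f_{F_*}=\sup_{k\ge0}e^{2k^3}\norm f_{F(S_k,S)} .
\]
If $\norm y_{E_*}<\infty$, then $y(S)=0$.

\begin{proposition}\label{propS}
Let $V\in\mathcal V$, $y^0\in(H^1_\per)^d$ and $\norm f_{F_*}<\infty$. There are $h\in H^1_0(0,S)$, a constant vector $m\in\R^d$ and a solution $y$ of \eqref{LS} with $y(0)=y^0-m$, such that
\[
\norm y_{E_*}+\norm h_{H^1(0,S)}+|m|\le C\big(\norm{y^0}_{H^1}+\norm f_{F_*}\big).
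\]
The constant $C$ does not depend on $V$.
\end{proposition}

\begin{proof}
Let $B=\norm{y^0}_{H^1}+\norm f_{F_*}$. For $k\ge0$, let $w^{[k]}$ solve \eqref{LS} with zero control and source $f\mathbf 1_{(S_k,S_{k+1})}$. Its initial state is $y^0$ if $k=0$, and $0$ otherwise. By Lemma \ref{lemWP},
\[
\norm{w^{[k]}}_{E(0,S)}\le Ce^{-2k^3}B .
\]
Let $m_k$ be the mean of $w^{[k]}(S_{k+1})$, and put $\varphi_k=w^{[k]}(S_{k+1})-m_k\in(\dot H^1_\per)^d$. Since $V$ is not resonant, Proposition \ref{propM} applies to $\varphi_k$ at the state $V$. We take
\[
\delta=S_{k+2}-S_{k+1}=\frac{\delta_1}{(k+1)(k+2)}
\]
and translate the resulting function by $S_{k+1}$. This gives $h^{[k]}\in H^1(\R)$ supported in $[S_{k+1}-2\pi/u_V,S_{k+2}]$. By \eqref{room}, $h^{[k]}\in H^1_0(0,S)$.

Let $y^{[k]}$ be the sum of $w^{[k]}-m_k$ and the solution with control $h^{[k]}$, zero source and zero initial state. Constants solve the homogeneous problem. So for $s\ge S_{k+2}$, \eqref{ode} and \eqref{mom} give
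\[
\hat y^{[k]}(s,n)=e^{(s-S_{k+1})M_n}\Big(\hat\varphi_k(n)+\int_\R h^{[k]}(S_{k+1}+t)e^{-tM_n}b_n\,dt\Big)=0,
\]
where $M_n$ and $b_n$ are computed at $V$. We replace $y^{[k]}$ and $h^{[k]}$ by their real parts. Then $y^{[k]}$ vanishes on $[S_{k+2},S]$, and
\[
\norm{y^{[k]}}_{E(0,S)}+\norm{h^{[k]}}_{H^1(0,S)}+|m_k|\le Ce^{C(k+2)^2-2k^3}B .
\]
The sums $y=\sum y^{[k]}$, $h=\sum h^{[k]}$ and $m=\sum m_k$ converge, and they solve \eqref{LS} with $y(0)=y^0-m$. On $(S_l,S)$, only the terms with $l\le k+1$ contribute to $y$. Hence
\[
e^{l^3}\norm y_{E(S_l,S)}\le CB\sum_{k\ge0}e^{(k+1)^3+C(k+2)^2-2k^3}\le C'B
\]
for every $l\ge0$.
\end{proof}

\subsection{A change of space and time}\label{secchange}
Let $V\in\mathcal V$ and $y\in E(0,S)$ with $\norm y_{E(0,S)}\le r_0$, where $r_0>0$ is small. Write $v=y_2$, extended periodically in $\eta$. We define $\tau(s)$ and $g(s,\eta)$ by
\begin{equation}\label{taug}
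\tau(s)=u_V\frac{1+g(s,0)}{u_V+v(s,0)},\qquad g(s,\eta)=-\int_s^S\tau(s')\,v_\eta\big(s',\eta+u_V(s'-s)\big)\,ds' .
\end{equation}
We have $\norm v_{L^\infty}+\norm{v_\eta}_{L^1(0,S;L^\infty)}\le Cr_0$. For small $r_0$, substituting the second equation into the first therefore gives an affine contraction for $\tau$ on $C([0,S])$, with ratio at most $1/2$. So \eqref{taug} has a unique solution, and $|\tau|\le C$. Inserting this bound in \eqref{taug}, we get $g\in C([0,S];\dot H^1_\per)$ and
\begin{equation}\label{small}
\norm{\tau-1}_{L^\infty(s,S)}+\norm g_{L^\infty(s,S;H^1)}\le C\norm y_{E(s,S)},\qquad0\le s<S .
\end{equation}
Moreover, $g_s+u_Vg_\eta=\tau v_\eta$. Put
\[
t(s)=\int_0^s\tau(s')\,ds',\qquad X(s,\eta)=\eta+\int_0^\eta g(s,\eta')\,d\eta' .
\]
Then $X(s,0)=0$ and $X(s,2\pi)=2\pi$. Integrating the equation for $g$ over $(0,\eta)$ and using the first equation of \eqref{taug}, we find
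\begin{equation}\label{flow}
X_s+u_VX_\eta=\tau\big(v-v(s,0)\big)+u_V\big(1+g(s,0)\big)=\tau(u_V+v).
\end{equation}
In particular $X$ is of class $C^1$. For small $r_0$ we have $t(S)\le T$, and $(s,\eta)\mapsto(t(s),X(s,\eta))$ is a $C^1$ diffeomorphism from $[0,S]\times[0,2\pi]$ onto $[0,t(S)]\times[0,2\pi]$.

Define $U$ by
\begin{equation}\label{Udef}
U(t(s),X(s,\eta))=V+y(s,\eta).
\end{equation}
Its components are positive for small $r_0$. By \eqref{flow} and the chain rule,
\[
\tau(U_t+uU_x)=y_s+u_Vy_\eta,\qquad U_x=\frac{y_\eta}{1+g},\qquad U_{xx}=\frac{y_{\eta\eta}}{(1+g)^2}-\frac{g_\eta y_\eta}{(1+g)^3},
\]
where the last formula is used only for the components $k\ge2$. Since $g$ is periodic, these components of $U$ and $U_x$ are periodic. Thus $U\in E(0,t(S))$, and $\norm{U-V}_{E(0,t(S))}\le C\norm y_{E(0,S)}$. The function $U$ solves \eqref{NS} if and only if $\mathcal L_Vy=\mathcal R(V,y)$, where
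\begin{align}\label{Rdef}
\mathcal R(V,y)={}&\Big(J(V)-\frac{\tau J(V+y)}{1+g}\Big)y_\eta+\Big(\frac{\tau D(V+y)}{(1+g)^2}-D(V)\Big)y_{\eta\eta}\\
&-\frac{\tau g_\eta}{(1+g)^3}D(V+y)y_\eta+\frac{\tau v_\eta^2}{(1+g)^2}Q(V+y).\notag
\end{align}

\begin{lemma}\label{lemR}
\leavevmode
\begin{enumerate}[\rm(i)]
\item $\norm{\mathcal R(V,y)}_{F_*}\le C\norm y_{E_*}^2$.
\item Let $V^i\to V$ in $\mathcal V$, and let $y^i\to y$ uniformly with $\norm{y^i}_{E(0,S)}\le r_0$. Then the corresponding maps $X^i$ converge uniformly to $X$, and $\mathcal R(V^i,y^i)\to\mathcal R(V,y)$ in the sense of distributions.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) All norms are taken over $(s,S)$. By \eqref{small}, the two matrices in large brackets in \eqref{Rdef} are bounded by $C\norm y_{E(s,S)}$ in $L^\infty(H^1)$. The first component of $\mathcal R$ is
\[
\Big(V_1-\frac{\tau(V_1+y_1)}{1+g}\Big)v_\eta ,
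\]
which contains no derivative of $y_1$. Since $H^1$ is an algebra, it is bounded by $C\norm y^2_{E(s,S)}$ in $L^2(H^1)$.

The other components are needed only in $L^2(L^2)$. The first column of $D$ vanishes, so the terms containing $D$ involve only derivatives of $y_k$ with $k\ge2$. We use $y_\eta,g_\eta\in L^\infty(L^2)$ and, for $k\ge2$, $\partial_\eta y_k\in L^2(L^\infty)$ and $\partial^2_\eta y_k\in L^2(L^2)$. This gives $\norm{\mathcal R(V,y)}_{F(s,S)}\le C\norm y_{E(s,S)}^2$, with $C$ independent of $s$. Now take $s=S_k$.

(ii) For $k\ge2$, the sequence $y^i_k$ is bounded in $L^2(H^2)$ and converges uniformly. By interpolation, $\partial_\eta y^i_k\to\partial_\eta y_k$ in $L^2(L^\infty)$. Also $v_\eta\in L^2(0,S;C^{1/2}(\R))$. Therefore
\[
\sup_{s,\eta}\int_s^S\big|v^i_\eta(s',\eta+u_{V^i}(s'-s))-v_\eta(s',\eta+u_V(s'-s))\big|\,ds'\longrightarrow0 .
\]
Hence the contractions defining $\tau^i$ converge pointwise to the one defining $\tau$. It follows that $\tau^i\to\tau$, $g^i\to g$ and $X^i\to X$ uniformly.

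The sequences $y^i_\eta$, $g^i_\eta$ and $\partial_\eta^2y^i_k$ ($k\ge2$) are bounded in $L^2(L^2)$, so they converge weakly there. Each term of \eqref{Rdef} is the product of one of these with a factor that converges strongly in $L^2(L^2)$. This proves the convergence.
\end{proof}

\subsection{Proof of Theorem \ref{thmN}}
We use the Kakutani--Fan theorem \cite{Fan}: a set-valued map of a nonempty compact convex subset of a Banach space into itself has a fixed point if its graph is closed and its values are nonempty and convex.

Let $\varepsilon=\norm{U^0-\bar U}_{H^1}$, which we may assume positive. Let $r>0$ be smaller than $r_0$ and the radius of $\mathcal V$, and put
\[
\mathcal B=\{(V,y):\ |V-\bar U|\le r,\ \norm y_{E_*}\le r\}\subset\R^d\times C([0,S]\times[0,2\pi];\R^d).
\]
Bounded sets of $E(0,S)$ are uniformly H\"older continuous, with exponent $1/2$ in $\eta$ and $1/4$ in $s$. The norms of $E(S_k,S)$ are lower semicontinuous under uniform convergence. Hence $\mathcal B$ is compact and convex.

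For $(V,y)\in\mathcal B$, let $X$ be the map of Section \ref{secchange}. Let $\Lambda(V,y)$ be the set of $(\tilde V,\tilde y)\in\mathcal B$ such that
\[
\mathcal L_V\tilde y=\mathcal R(V,y),\qquad \tilde V+\tilde y(0,\eta)=U^0(X(0,\eta)),
\]
and such that $h=\tilde y_1(\cdot,0)-\tilde y_1(\cdot,2\pi)$ belongs to $H^1_0(0,S)$ with norm at most $r$. This set is convex. The graph of $\Lambda$ is closed, by Lemma \ref{lemR}(ii), the continuity of $U^0$ and the weak compactness of balls in $H^1_0(0,S)$.

To see that $\Lambda(V,y)$ is not empty, put $y^0=U^0(X(0,\cdot))-\bar U$. Then $y^0\in(H^1_\per)^d$ and $\norm{y^0}_{H^1}\le C\varepsilon$. Apply Proposition \ref{propS} with $f=\mathcal R(V,y)$. By Lemma \ref{lemR}(i), we get $\tilde y$, $h$ and $m$ with
\[
\norm{\tilde y}_{E_*}+\norm h_{H^1(0,S)}+|m|\le C_1(\varepsilon+r^2),
\]
where $C_1$ does not depend on $\varepsilon$, $r$ or $(V,y)$. Choose $r=2C_1\varepsilon$. For small $\varepsilon_0$, this value of $r$ is admissible and $C_1r\le1/2$. The right-hand side is then at most $r$, so $(\bar U+m,\tilde y)\in\Lambda(V,y)$.

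Let $(V,y)$ be a fixed point of $\Lambda$, with boundary jump $h$. Define $U$ by \eqref{Udef} and put $p(t(s))=h(s)$. By Section \ref{secchange}, $U$ solves \eqref{NS}, \eqref{NBC} on $(0,t(S))$, and $p\in H^1_0(0,t(S))$. Since $y(S)=0$, we have $U(t(S))=V$. Extend $U$ by $V$ and $p$ by $0$ to $[t(S),T]$. The estimate \eqref{Nest} follows from $r=2C_1\varepsilon$. \qed

\section{Further comments and conclusions}\label{comments}

\subsection{Sharpness of the nonlinear result}
Suppose that the conclusion of Theorem \ref{thmN}, including \eqref{Nest}, holds at some time $T>0$. Apply it to $U^0=\bar U+\varepsilon y^0$, where $y^0$ is a real trigonometric polynomial. The functions $(U-\bar U)/\varepsilon$ are bounded in $E(0,T)$ and solve \eqref{L} up to an error $O(\varepsilon)$ in $L^2(L^2)$. Passing to a weak limit as $\varepsilon\to0$, we find that $y^0-m$ can be steered to zero at time $T$, where $m$ is a limit point of $(V-\bar U)/\varepsilon$.

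If $y^0$ is not constant, Theorem \ref{thmL}(iii) forces $T>T_*$. If $y^0$ is a constant that is not proportional to $(\bar u+\bar J)e_1$, Theorem \ref{thmL}(i)--(ii) forces $m\ne0$. So one cannot always have $V=\bar U$.

\subsection{Open questions}
Theorem \ref{thmN} asserts the existence of a controlled trajectory, and only for the control in density. For the other two controls, the states produced by the nonlinear terms would need the extra regularity described by $\cX_2$ and $\cX_3$, and our estimates do not provide it. We also leave open the nonlinear problem at resonant or exceptional states, and whether a prescribed constant can be reached by controls that do not satisfy \eqref{Nest}.

\appendix

\section{Proof of the well-posedness result}\label{appA}

\begin{proof}[Proof of Lemma \ref{lemWP}]
Uniqueness follows from \eqref{ode}. Subtracting $h(s)(1-\eta/2\pi)e_1$ from $y$ changes $f$ by a term of norm at most $C\norm h_{H^1(0,S)}$ in $F(0,S)$. So we may assume $h=0$.

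Consider first $\psi_s+u_V\psi_\eta=q$ on the circle, with $\psi(0)\in H^1_\per$ and $q\in L^2(0,S;H^1)$. Extend $q$ periodically in $\eta$. Then
\[
\psi(s,\eta)=\psi(0,\eta-u_Vs)+\int_0^sq\big(s',\eta-u_V(s-s')\big)\,ds' .
\]
The distributional derivative of $q(s,\cdot)$ is its piecewise derivative plus Dirac masses of weight $[q](s)=q(s,0^+)-q(s,2\pi^-)$ at the points of $2\pi\Z$. For $0<\eta<2\pi$, these masses contribute to $\psi_\eta$ the finite sum
\[
\frac1{u_V}\sum_{k\ge0}[q]\Big(s-\frac{\eta+2\pi k}{u_V}\Big),
\]
where $[q]$ is extended by zero to negative times. This sum is continuous in $s$ with values in $L^2$. Hence, on any interval $I=(0,s_1)$ with $s_1\le S$,
\begin{equation}\label{transport}
\norm\psi_{C(\bar I;H^1_\per)}\le C\big(\norm{\psi(0)}_{H^1}+\norm q_{L^1(I;H^1)}+\norm{[q]}_{L^2(I)}\big).
\end{equation}
The last two terms are at most $C\norm q_{L^2(I;H^1)}$.

Let $Y$ be the space of $y\in C(\bar I;(H^1_\per)^d)$ with $y_k\in L^2(I;H^2_\per)$ for $k\ge2$. Given $\tilde y\in Y$, solve the decoupled equations
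\[
y_s+u_Vy_\eta-D(V)y_{\eta\eta}=f-J(V)\tilde y_\eta,\qquad y(0)=y^0 .
\]
By \eqref{transport} and the $H^1$ energy estimate for the periodic heat equation, $y\in Y$. The first component of $J(V)\tilde y_\eta$ is $V_1\partial_\eta\tilde y_2$. It has no jump, and its norm in $L^1(I;H^1)$ is at most $C|I|^{1/2}\norm{\tilde y}_Y$. The other components satisfy the same bound in $L^2(I;L^2)$. So $\tilde y\mapsto y$ is a contraction when $|I|$ is small, uniformly in $V\in\mathcal V$.

Repeating the argument finitely many times gives the solution on $(0,S)$ and its estimate. The bound on $y_s$ follows from the equation.
\end{proof}

\section{Properties of the eigenvalues}\label{appB}

The eigenvalues of $M_n$ are the numbers $w-i\bar un$, where $w$ is a root of $\Delta(\cdot,n)$. This polynomial is real, is even in $n$, and does not depend on $\bar u$.

\begin{proof}[Proof of Lemma \ref{lemspec}]
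\emph{Part (i).} The function $n^{2-2d}\Delta(w,n)$ is a polynomial in $(w,n^{-2})$. At $n^{-2}=0$ it is a positive multiple of $\lambda_0w+\alpha^2$. The implicit function theorem gives a real root $-\omega_n=-\omega+O(n^{-2})$ for large $|n|$. If $d=2$, the other root is $-\lambda_0n^2+\omega_n$.

Let $d=3$. The other two roots have sum $-(\lambda_0+\kappa_0)n^2+\omega_n$ and product $\alpha^2\kappa_0n^4/\omega_n=\lambda_0\kappa_0n^4+O(n^2)$. The corresponding discriminant is $(\lambda_0-\kappa_0)^2n^4+O(n^2)$. If $\lambda_0\ne\kappa_0$, the two roots are therefore real for large $|n|$, and equal to $-\lambda_0n^2+O(1)$ and $-\kappa_0n^2+O(1)$.

If $\lambda_0=\kappa_0$, put $\zeta=w+\lambda_0n^2$, so that
\[
\Delta=(\zeta-\lambda_0n^2)(\zeta^2+\beta^2n^2)+\alpha^2n^2\zeta .
\]
One root is $\zeta_n=\lambda_0n^2-\omega_n$. The others have sum $\omega_n$ and product $\beta^2n^2(1+\omega_n/\zeta_n)$. For large $|n|$ they are $\omega_n/2\pm i\gamma_n$, where $\gamma_n>0$ and
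\[
\gamma_n^2-\beta^2n^2=\frac{\beta^2n^2\omega_n}{\zeta_n}-\frac{\omega_n^2}4=\frac{n^2\omega_n}{4\zeta_n}\Big(4\beta^2-\alpha^2+\frac{\beta^2\omega_n}{\zeta_n}\Big).
\]
The last equality uses the equation $\Delta=0$ at $\zeta_n$, in the form $\omega_n\zeta_n=n^2(\alpha^2-\beta^2\omega_n/\zeta_n)$. The factor in front of the bracket has a positive limit, and $\omega_n/\zeta_n\asymp n^{-2}$. Whether or not $\alpha^2=4\beta^2$, it follows that for large $|n|$
\begin{equation}\label{gam}
c|n|^{-3}\le\big|\gamma_n-\beta|n|\big|\le C|n|^{-1}.
\end{equation}
In all cases, (i) holds for $|n|>N_0$ with $N_0$ large.

\emph{Part (ii).} Let first $|n|,|m|>N_0$ and $n\ne m$. If $d=2$ or $\lambda_0\ne\kappa_0$, all roots $w$ are real. The imaginary parts of the eigenvalues of $M_n$ and $M_m$ then differ by $\bar u|n-m|\ge\bar u$.

If $d=3$ and $\lambda_0=\kappa_0$, this argument still applies to two hyperbolic eigenvalues. The parabolic eigenvalues have real part $-\lambda_0n^2+\omega_n/2$. For large $N_0$, the real parts in any other pair therefore differ by at least $1$, unless both eigenvalues are parabolic and $m=-n$. In that case their distance is $2\bar u|n|$ or $2\big|\bar u|n|\pm\gamma_n\big|$. By \eqref{gam}, this is at least $c|n|$ if $\bar u\ne\beta$, and at least $c|n|^{-3}$ if $\bar u=\beta$.

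Finally, all eigenvalues of $M_n$ tend to infinity with $|n|$. We choose $N\ge N_0$ so that, for $|n|>N$, they are at distance at least $1$ from $\bigcup_{|m|\le N_0}\sigma(M_m)$.

The ratio $\lambda_0/\kappa_0$ does not depend on $\bar U$. So all the estimates above are locally uniform in $\bar U$, apart from the lower bound in \eqref{gam} and the last distance estimate when $\bar u=\beta$. These two are used only at exceptional states.
\end{proof}

\begin{proof}[Proof of Proposition \ref{propR}]
Resonance means that there are $n\ne m$ and $w,w'$ with
\begin{equation}\label{res}
\Delta(w,n)=\Delta(w',m)=0,\qquad w-w'=i\bar u(n-m).
\end{equation}
Then $\Re w=\Re w'<0$ by Lemma \ref{lemone}, and at least one of $w,w'$ is not real. The quadruple $(n,m,w,w')$ determines $\bar u$.

\emph{Part (i).} For a given $r<0$, only finitely many pairs $(m,w')$ satisfy $\Delta(w',m)=0$ and $\Re w'=r$. Indeed, for large $|m|$ this forces $w'=-\omega_m=r$, and the polynomial $\Delta(r,\cdot)$ is not zero since $\Delta(r,0)=r^d$. Hence, for any fixed $N_0$, the quadruples with $\min(|n|,|m|)\le N_0$ give finitely many values of $\bar u$.

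Take $N_0$ so large that the description of the roots in the previous proof holds; this choice does not depend on $\bar u$. If $|n|,|m|>N_0$, then \eqref{res} is possible only when $d=3$, $\lambda_0=\kappa_0$, $m=-n$ and $w'=\overline w$. In that case $\bar u=\gamma_n/|n|$, which tends to $\beta$.

\emph{Part (ii).} Exchanging the two pairs and conjugating if necessary, we may assume that $w$ is not real and $n\ge1$. Then
\[
w=-\frac{\lambda_0n^2}2\pm in\sqrt{\alpha^2-\frac{\lambda_0^2n^2}4},
\]
with a positive radicand. If $w'$ is not real, equality of the real parts gives $m=-n$ and $w'=\overline w$, and \eqref{res} becomes (a).

If $w'$ is real, then $w'=-\lambda_0n^2/2$, and $\Delta(w',m)=0$ is the first equation of (b). The radicand then equals $\lambda_0^2n^2(m^2-n^2)/(4m^2)$, so $|m|>n$. The relation $(\Im w)^2=\bar u^2(n-m)^2$ is the second equation of (b).

Conversely, under (a) or (b), these values of $w$ and $w'$ satisfy \eqref{res} for the appropriate choice of sign.
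\end{proof}

\end{document}
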